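# The Budget Runs Out at the Wrong Time: A Tight Lower Bound for Online Asymmetric Active Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the model that a selective sampling Perceptron holds when its query budget is exhausted. Zhang, Yang and Srinivasan (KDD 2016) bound the mistakes made until that moment, and their experiments use this frozen model for all later predictions. We show that the guarantee does not extend to it, even on i.i.d. data with arbitrarily little noise.

Fix the two constants of their query rule, a sufficiently small positive rate π, and any δ > 0. We construct a finitely supported distribution in the unit ball on which a comparator of norm at most 6 has hinge loss at most δ. The long-run online F-score is then 1 − O(δ/π). Yet for every sufficiently large budget, the frozen model misses all positive examples with probability 1 − O(π). Its expected F-score is O(π), even with the best threshold.

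This order is optimal. On any distribution where such a comparator has hinge loss at most a small multiple of π, the long-run average over budgets of the expected F-score is Ω(π). Our example depends on the query constants and is asymptotic in the budget.

**Keywords:** Selective Sampling; Query Budget; Imbalanced Data; F-score; Lower Bounds

## 1. INTRODUCTION

A classifier that pays for its labels must eventually stop learning, although its input stream continues. When the stream is long, almost all predictions are made by the model that was frozen after the last label.

Zhang, Yang and Srinivasan [15] study this setting for imbalanced data. Their Perceptron queries an example with prediction value p with probability c/(c + |p|), using different constants c for the two signs of p. They bound a weighted number of mistakes by the hinge loss of a comparator and relate this objective to the F-score. Their theorem stops when the budget does. Their experiments continue with the last model, a choice they call Option I.

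One would expect the theorem to carry over to this model on i.i.d. data, at least for most budgets. That is true when labels are queried at random. The difficulty is that a budget counts queries, whereas a mistake bound counts rounds. A model that asks for many labels is more likely to be in use when the budget ends. We show that this bias can destroy the guarantee even when all but an arbitrarily small fraction of the data has a constant margin.

We make two contributions. First, for fixed query constants and a small positive rate π, we construct a single, almost separable distribution on which every sufficiently large budget yields expected F-score O(π). Predicting that everything is positive already scores 2π/(1 + π). Second, we prove a matching guarantee. With a bounded comparator and small hinge loss, the frozen model has F-score above 1/2 with probability Ω(π), on average over a long range of budgets.

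Section 2 reviews earlier work. Section 3 states the results and proves the matching guarantee. Section 4 builds and analyzes the example, and Section 5 concludes.

## 2. RELATED WORK

Cesa-Bianchi, Gentile and Zaniboni [4] proved mistake bounds for the Perceptron with the symmetric query rule. Zhao and Hoi [16] combined such queries with cost-sensitive updates, and [15] moved the asymmetry into the queries. These analyses control cumulative performance while labels remain available. Our example covers both the symmetric rule of [4] and the asymmetric rule of [15].

A mistake bound can be turned into a good predictor by random selection, voting or validation [3, 7, 10]. Hanneke and Kontorovich [8] give an optimal bound for the final Perceptron hypothesis after repeated passes over separable data. For stochastic subgradient descent on convex Lipschitz objectives, the last iterate loses at most a logarithmic factor with standard step sizes [14], and sharp lower bounds are known [1, 9]. None of these results concerns stopping after a fixed number of model-dependent queries.

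Several negative results are close in spirit. Dasgupta, Kalai and Monteleoni [5] show that the standard Perceptron update needs Ω(1/ε²) labels to reach error ε on the uniform distribution. Sculley [13] studies the damage caused by one-sided feedback. Mussmann and Liang [12] show that uncertainty sampling can converge to poor local optima. In these cases learning itself is slow or unsuccessful. In our example online performance is almost perfect, and the failure comes from the stopping rule. We know of no earlier separation of this kind.

We borrow three ideas. The sampling bias is the inspection paradox of renewal theory [6]. Our pumps elaborate the folklore pair of almost opposite examples that makes the Perceptron mistake bound tight. Our limiting argument is an instance of averaging with occupation measures [11].

## 3. THE FROZEN MODEL UNDER A QUERY BUDGET

We begin with notation. Examples (x, y) are i.i.d., with ‖x‖ ≤ 1, y ∈ {1, −1} and π = Pr(y = 1) > 0. Fix c₊, c₋ > 0 and put

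$$q_\pm(r)=\frac{c_\pm}{c_\pm+r},\qquad q(p)=\begin{cases}q_+(p)&p\ge0,\\ q_-(-p)&p<0.\end{cases}$$

Let c = min(c₊, c₋) and A = 1 + 1/(2c). The letter C denotes constants that depend only on c₊ and c₋ and may change from line to line.

**Algorithm 1** (asymmetric querying with Option I [15])

1. Start from w₀ = 0.
2. In round t, compute $p_t=w_{t-1}^\top x_t$ and query $y_t$ with probability $q(p_t)$.
3. If the label is queried and $y_tp_t\le0$, set $w_t=w_{t-1}+y_tx_t$. Otherwise set $w_t=w_{t-1}$.
4. After processing the B-th query, freeze the model.

The stream is infinite, so the B-th query occurs in an almost surely finite round $T_B$. We write $W_B=w_{T_B}$ for the frozen model and W₀ = 0. Define

$$e(w)=\Pr(yw^\top x\le0),\qquad Q(w)=\mathrm E\,q(w^\top x),\qquad L(u)=\mathrm E\max(0,1-yu^\top x).$$

Let $F_\tau(w)=2\mathrm{TP}/(2\mathrm{TP}+\mathrm{FP}+\mathrm{FN})$ be the population F-score of predicting positive when $w^\top x\ge\tau$, and let F = F₀. The denominator is at least π, so

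$$F(w)\ge1-e(w)/\pi. \tag{1}$$

We will use the classical Perceptron inequalities. Suppose U updates have been made, on examples with prediction values $p_i$ and hinge losses $\ell_i$ under u. Then $0\le\|w\|^2\le U-2\sum|p_i|$ and $u^\top w\ge U-\sum\ell_i$. Since 1/q(p) ≤ 1 + |p|/c,

$$\sum_{\text{updates}}\frac1{q(p_i)}\le AU,\qquad U\le\sum_{\text{updates}}\ell_i+\|u\|\sqrt U. \tag{2}$$

### 3.1 Baseline Guarantee

For comparison, we state an asymptotic form of the known mistake bounds [4, 15]. Its proof is in Appendix A.

**THEOREM 1.** *With an unlimited budget and any u, almost surely both the fraction of mistakes and $\frac1T\sum_{t\le T}e(w_{t-1})$ have limit superior at most AL(u).*

**Remark:** The long-run online F-score is therefore at least 1 − AL(u)/π. As B → ∞, the same bound holds in expectation for the model used in a uniformly random *round* among $1,\dots,T_B$. If queries are instead made with a fixed probability, the queried examples are i.i.d., and the proof with q ≡ 1 shows that $W_B$ is good on average over budgets.

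### 3.2 Asymmetric Query Model

Our main result is the following. It is proved in Section 4.

**THEOREM 2.** *For all c₊, c₋ > 0 there is C with the following property. For every π ∈ (0, 1/C] and δ > 0, there is a finitely supported distribution, in the unit ball of some dimension and with positive rate π, such that:*

*(i) some u with ‖u‖ ≤ 6 has L(u) ≤ δ;*

*(ii) for all sufficiently large B, with probability at least 1 − Cπ, $W_B^\top x<0$ for every positive example x;*

*(iii) for all sufficiently large B, $\mathrm E\sup_\tau F_\tau(W_B)\le C\pi$.*

**Remark:** The distribution does not depend on B, so drawing a large budget at random does not help. Taking π = 1/(2C) gives expected error at least 1/(4C), however small δ is. Thus no function of the hinge loss that vanishes at zero can bound the limiting error of the frozen model, even for comparators of bounded norm.

The order π in Theorem 2 is optimal. Call w *useful* if e(w) < π/2. By (1), a useful model has F(w) > 1/2.

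**THEOREM 3.** *On any distribution, if L(u) ≤ π/(4A), then for every B ≥ 1,*

$$\frac1B\sum_{j=0}^{B-1}\Pr(W_j\text{ is useful})\ \ge\ \frac{\pi-8A\|u\|^2/B}{\pi+8A(1+\|u\|)}.$$

**Remark:** Consider the worst value of $\liminf_B\frac1B\sum_{j<B}\mathrm EF(W_j)$ over distributions with positive rate π that satisfy (i). For small π, Theorems 2 and 3 show that it is Θ(π), uniformly over 0 < δ ≤ π/(4A). At δ = 0 it equals 1, because (2) and (3) below give $\sum_j\mathrm Ee(W_j)\le A\|u\|^2$.

**PROOF.** Let U count the updates in the first B queries, and put

$$G=\sum_{j<B}\Pr(W_j\text{ is useful}),\qquad V=\mathrm E\sum_{j<B}\frac{\mathbb I(W_j\text{ is not useful})}{Q(W_j)}.$$

Given $W_j=w$, the next queried example has density $q(w^\top x)/Q(w)$ relative to the data distribution. The first inequality in (2) therefore gives

$$\mathrm E\sum_{j<B}\frac{e(W_j)}{Q(W_j)}\le A\,\mathrm EU. \tag{3}$$

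Since Q ≤ 1, it follows that B − G ≤ V ≤ 2A·EU/π.

The conditional expected hinge loss of the next queried example is at most L(u)/Q(w). It is also at most 1 + ‖u‖. Use the second bound when w is useful and the first otherwise. From (2) and $\|u\|\sqrt U\le U/4+\|u\|^2$,

$$\mathrm EU\le L(u)V+(1+\|u\|)G+\tfrac14\mathrm EU+\|u\|^2.$$

The hypothesis gives L(u)V ≤ EU/2, so EU ≤ 4(1 + ‖u‖)G + 4‖u‖². Substituting this into B − G ≤ 2A·EU/π proves the claim. □

## 4. CONSTRUCTION AND RESULTS

We now prove Theorem 2. Let λ be a small parameter, of the order of the hinge loss. One coordinate a of the model will move between two distant regions. In the upper region the model is accurate and queries a fraction O(λ) of the stream. In the lower region it misses the positive class and queries a constant fraction. The lower region occupies only a fraction Θ(λ/π) of the rounds, but receives a fraction 1 − O(π) of the queries. The other coordinates keep the regions apart at a hinge loss of only O(λ).

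We use examples of norm at most 4. Dividing all examples by 4 is equivalent to multiplying c₊ and c₋ by 16. Since these constants are arbitrary, it suffices to find a comparator of norm √2 at this scale.

The *score* of an example is $\sigma=yw^\top x$. An example *fires* when it causes an update. Its *rate* is the probability of this in one round. The rate is zero if σ > 0. If σ ≤ 0, it is the example's probability times q₋(|σ|) for a positive example, and times q₊(|σ|) for a negative one.

### 4.1 Data

We start with a birth–death chain on the integers, called the *trap*. It has a parameter D > 0. For a constant β ≥ 1, put

$$\bar D=\lceil e^{\beta\pi/\lambda}\rceil,\qquad\eta=1/\bar D.$$

Three kinds of examples move the state a.

- The *positive example* has score a and probability π. It increases a by 1.
- The *lifters* are negative examples with scores a − sD. They increase a by 1. Their total probability 16λ is spread uniformly over s ∈ [1, 1 + η].
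- The *sinkers* are negative examples with scores −a − sD. They decrease a by 1. Probability λ is spread uniformly over s ∈ [0, 1], and a further λ over s ∈ [1 − η, 1].

To keep the support finite, each interval is represented by the right endpoints of J equal subintervals. A *tie-breaking* gives each lifter or sinker of score zero any rate between zero and its probability. Every state can reach 0, and the chain has a unique stationary law $\mu_D$. This law is supported on a ≥ −D − 1.

**LEMMA 1.** *There is β, depending only on c₊ and c₋, with the following property. For each π ∈ (0, 1) and all sufficiently small λ, there are J and a rational $D_*\in[1/\lambda,\bar D]$ such that, for every tie-breaking:*

*(a) $\mu_D(a\le0)\le15\lambda/\pi$ for $1\le D\le D_*$;*

*(b) $\mu_{D_*}(a\le-\lfloor D_*\rfloor)\ge\lambda/\pi$;*

*(c) $\mu_{D_*}(|a|\le3D_*/4)\le\lambda$.*

The proof is in Appendix B. Fix these parameters with λ ≤ π/30, and define

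$$\kappa=q_+(9),\qquad m=\frac{14}{\kappa}(15c_-+18c_++2)\lambda,\qquad K=\lceil\log_2D_*\rceil,\qquad\gamma_k=\frac{2^{k+1}}{D_*}.$$

We now make D a coordinate of the model. For a small rational ε > 0, write

$$w=(a,\ h,\ b,\ b',\ 3g_1,\dots,3g_K,\ D/\varepsilon,\ H/\varepsilon),\qquad t_k=\gamma_kD.$$

Table 1 specifies each signed example yx through its score, which is a linear form in w. Only the first row has label +1.

**Table 1: The distribution (k = 1, …, K)**

| Examples | Scores | Probability |
|---|---|---|
| Positive | $a$ | π |
| Bulk | $a+(1+2/D_*)D$ | the remainder |
| Lifters | $a-sD$ | 16λ in total |
| Sinkers | $-a-sD$ | 2λ in total |
| Pump k, main | $h+9g_k-t_k$ and $h-9g_k+2t_k$ | m each |
| Pump k, guards | $2h+9g_k-\frac65t_k$ and $2h-9g_k+\frac95t_k$ | m/K each |
| Reset | $-h+H$ | m |
| Base pair | $b$ and $-b+D$ | m each |
| Offset pair | $b'$ and $-b'+\frac23H$ | 8m/κ² each |
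| Drain | $-H$ | 2m/κ |

When an example fires, each of a, h, b, b′ changes by its coefficient in the score. A term $\pm9g_k$ changes $g_k$ by ±1. Each of D, H changes by ε² times its coefficient. We call the integer vector $v=(a,h,b,b',g_1,\dots,g_K)$ the *fast* state and S = (D, H) the *slow* state.

All norms are at most 4 for small ε. Since K ≤ Cπ/λ, the rows other than the bulk have total probability at most Cπ. For small π the bulk therefore has probability at least 1/2.

Let u have a = h = 1 and all other coordinates zero, so that ‖u‖ = √2. Its hinge loss is zero on the positive example, the bulk, the lifters and the pumps. On each remaining example it is at most 2. Thus L(u) ≤ Cλ, which proves (i) once λ is small.

### 4.2 Evaluation

We evaluate the frozen model by first letting B → ∞ and then letting ε → 0. The following version of the Perceptron cycling theorem [2] is uniform in ε. It is proved in Appendix C.

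**LEMMA 2.** *For small ε, all states (v, S) reachable from zero lie in a bounded set independent of ε, and satisfy H ≥ −ε².*

The examples have rational coordinates, so $(W_B)$ is a finite Markov chain. Every closed class contains a state with a ≥ 1, reached by firing the positive example. At that state a query of the positive example changes nothing. All closed classes are therefore aperiodic, and the law of $W_B$ converges to a stationary law $\nu^\varepsilon$.

Let $\mu^\varepsilon$ be the probability law proportional to $\nu^\varepsilon/Q$. Then

$$\nu^\varepsilon(E)=\frac{\int_EQ\,d\mu^\varepsilon}{\int Q\,d\mu^\varepsilon}. \tag{4}$$

Write $z_i$ and $\rho_i$ for the signed vector and rate of example i. Stationarity of $\nu^\varepsilon$ says that, for every function φ,

$$\sum_i\int\rho_i(w)\,[\varphi(w+z_i)-\varphi(w)]\,d\mu^\varepsilon=0. \tag{5}$$

In the coordinates (v, S), the scores and Q are continuous and do not depend on ε. By Lemma 2 there is a sequence ε → 0 along which $\mu^\varepsilon$ converges weakly to a law μ and each measure $\rho_i\mu^\varepsilon$ converges weakly. The latter limits have densities with respect to μ, which we again call $\rho_i$. They agree with the original rates where those are continuous. At a zero score involving S, they lie between zero and the probability of the example.

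Two choices of φ describe μ.

First, take the indicator of one fast state times a continuous function of S. In the limit, (5) shows that for almost every S, the conditional law of v is stationary for the jump process with rates $\rho_i(\cdot,S)$. Call the conditional mean of $\rho_i$ the *flow* of example i. Stationarity means that every function of v has zero mean drift. In particular, a set of fast states with no inflow has no outflow.

Second, take φ = Ψ(D)/ε² or Ψ(H)/ε², with Ψ continuously differentiable. Let $\Delta_D(S)$ be the sum of all flows, each multiplied by the coefficient of D in the corresponding score. Define $\Delta_H(S)$ likewise. Since Ψ′ is an arbitrary continuous function, the limit of (5) gives

$$\mathrm E_\mu[\Delta_D\mid D]=0,\qquad\mathrm E_\mu[\Delta_H\mid H]=0. \tag{6}$$

Thus μ gives no mass to a range of a slow coordinate on which its drift has a strict constant sign.

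### 4.3 Results

We first record three facts about the fast process at a fixed S.

**Pairs.** Consider the scores b and −b + t, each with probability m′. Their flows are equal. If t > 1, every move decreases |b − 1|, so both flows vanish. If t < 1, stationarity forces t − 1 ≤ b ≤ 1, since the other states can be left but not re-entered. In each remaining state, one of the two examples has rate at least m′q₊(1 + |t|). Hence

$$\text{each flow is at least }m'q_+(1+|t|)/2\quad\text{when }t<1. \tag{7}$$

**Pumps.** The upward and downward flows of $g_k$ have a common value $\phi_k$. The upward examples have $t_k$-coefficient at least −6/5, and the downward examples at least 9/5. Therefore

$$\text{pump }k\text{ contributes at least }\tfrac35\gamma_k\phi_k\ge0\text{ to }\Delta_D. \tag{8}$$

Suppose that pumps carry flow only from states with h ≥ h₀, and that some integer g° makes all four scores of pump k positive at h = h₀. Then every move of that pump decreases $|g_k-g^\circ|$, so $\phi_k=0$. We call g° a *resting position*.

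**The trap.** Let Γ be the contribution to $\Delta_D$ of the first four rows of Table 1. Their total upward flow equals the sinker flow, which is at most 2λ. Thus Γ ≥ −6λ. Zero drift of a² gives

$$D\,\Gamma=\sum_i\mathrm E\big[\rho_i(\sigma_i+\tfrac12)\mid S\big], \tag{9}$$

where the sum is over these four rows. Its right side is at most 2λ, so Γ ≥ −2λ/|D| when D < 0.

**LEMMA 3.** *Under μ, almost surely D = D\*, H = 3/2 and h ≤ 8, and the pumps with k ≥ 2 have zero flow.*

**PROOF.** *Step 1: D ≥ 1.* For D < 1 we have q₊(1 + |D|) ≥ κ/max(1, |D|). By (7), (8) and the bounds on Γ,

$$\Delta_D\ge\frac{m\kappa/2-6\lambda}{\max(1,|D|)}>0.$$

Now apply (6).

*Step 2: H = 3/2.* Lemma 2 gives H ≥ 0. If H < 3/2, the offset pair contributes at least 8m/(3κ) to $\Delta_H$ by (7), while the drain removes at most 2m/κ. Thus $\Delta_H>0$.

If H > 3/2, the offset pair has zero flow. For H ≤ 5, the reset contributes at most m and the drain removes at least 2m. For H > 5, the reset cannot bring h below 5, so pumps carry flow only from h ≥ 5. The interval $(\frac65t_k-5,\frac95t_k+5)$ contains a multiple of 9, which supplies a resting position for pump k. All pumps, and hence the reset, have zero flow, while the drain has positive flow. In both cases $\Delta_H<0$, and (6) applies.

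*Step 3: which pumps run.* The reset now fires exactly when h ≥ 2, so pumps carry flow only from h ≥ 1. With $t=t_k$, an integer g° is a resting position if

$$\max\big(t-1,\ \tfrac65t-2\big)<9g^\circ<\min\big(2t+1,\ \tfrac95t+2\big).$$

For 0 ≤ t < 1 take g° = 0. For 4 < t ≤ 9 take g° = 1. For t > 9 the interval has length greater than 9. Hence only pumps with $1\le t_k\le4$ have positive flow.

Such a pump moves up only from $g_k\le0$ and down only from $g_k\ge1$. Its flow is therefore carried by moves between 0 and 1. On these moves, a main example can fire only when h ≤ 7, and a guard only when h ≤ 3. So no flow enters h ≥ 9. Since the reset has positive rate there, h ≤ 8 almost surely.

*Step 4: D ≥ D\*.* Suppose $1\le D<D_*$. Since $t_1<4$, $t_K\ge2$ and $t_{k+1}=2t_k$, some $t_k$ lies in (1, 4). Whenever h ≤ 1, one main example of this pump has negative score. By Step 3, such a state of positive probability has h = 1 and $g_k\in\{0,1\}$. That score is then at least −9, and its rate is at least mκ. Whenever 2 ≤ h ≤ 8, the reset has rate at least mκ.

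Let ψ be the flow of the reset. Zero drift of h shows that ψ equals the upward drift supplied by the pumps. Therefore

$$\tfrac12m\kappa\le m\kappa\max\{\Pr(h\le1\mid S),\Pr(h\ge2\mid S)\}\le\psi\le4\sum_k\phi_k.$$

Every running pump has $\gamma_k\ge1/D$. By (8), the pumps contribute at least 3mκ/(40D) ≥ mκ/(14D) to $\Delta_D$.

We next bound (9) from below. The marginal chain of a is the trap with extra upward rates from the bulk at negative states. In the birth–death product formula these rates only reduce the weights of negative states, so Lemma 1(a) still applies. Since $r\,q_\pm(r)\le c_\pm$, the positive example contributes at least −15c₋λ to (9), and the lifters and sinkers at least −18c₊λ. The bulk has score at least −1 and flow at most 2λ, so it contributes at least −λ. The base pair makes a nonnegative contribution to $\Delta_D$. Hence

$$D\Delta_D\ge m\kappa/14-(15c_-+18c_++1)\lambda=\lambda>0.$$

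By (6), this range of D has no mass.

*Step 5: D ≤ D\*.* If $D>D_*$, then every $t_k>4$, so the pumps have zero flow. So does the base pair. The bulk has positive score because a ≥ −D − 1. The sinkers have positive flow, since the trap has no absorbing state. Thus $\Delta_D<0$, and (6) gives $D=D_*$. At this value $t_k=2^{k+1}$, and Step 3 gives the last assertion. □

**PROOF OF THEOREM 2.** It remains to prove (ii) and (iii). Let E be the closed set on which a ≥ 0 or $2a+(1+2/D_*)D\ge0$. Outside E, the prediction value of the positive example is negative and is smaller than that of the bulk.

By Lemma 3 the bulk never fires under μ, so a has law $\mu_{D_*}$ for some tie-breaking. When $a\le-\lfloor D_*\rfloor$, the bulk's score lies in [1, 3]. Lemma 1(b) gives

$$\int Q\,d\mu\ge\tfrac12\,q_-(3)\,\lambda/\pi. \tag{10}$$

We now bound the queries made on E. There $a\ge-3D_*/4$ almost surely. The states with $|a|\le3D_*/4$ contribute at most λ by Lemma 1(c). In the remaining states, the positive example and the bulk have scores at least $3D_*/4$, so they contribute at most $C/D_*\le C\lambda$.

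Apart from the main pump examples, all other rows have total probability at most Cλ. For k ≥ 2 the guards have zero flow, so their scores are nonnegative. Each main score equals the corresponding guard score plus $t_k/5-h$, and is therefore at least $2^{k+1}/5-8$. The main examples thus contribute at most $Cm\sum_k2^{-k}\le C\lambda$. Altogether,

$$\int_EQ\,d\mu\le C\lambda. \tag{11}$$

Since Q is continuous and E is closed, (4), (10) and (11) give $\limsup\nu^\varepsilon(E)\le C\pi$ along our sequence. Fix one sufficiently small ε in it. This fixes the distribution. The law of $W_B$ converges to $\nu^\varepsilon$, so after enlarging C we have $\Pr(W_B\in E)\le C\pi$ for all large B. This proves (ii).

Outside E, any threshold that accepts the positive example also accepts the bulk. Every $F_\tau$ is then at most 2π/(2π + 1/2) ≤ 4π, which proves (iii). □

### 4.4 Discussion of the results

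The query rule causes the failure in two ways. A confidently wrong prediction is rarely queried, which lets a very small amount of noise hold the positive class on the wrong side. The bulk is close to the decision boundary only during these episodes, so they consume most of the budget.

The example is extreme. Its dimension grows as δ decreases, $D_*$ is exponential in π/λ, and its parameters are tuned to c₊ and c₋. The compactness argument gives no explicit budget at which the failure begins. Theorem 2 rules out a distribution-free guarantee, but does not predict the behavior on the datasets of [15]. We make no claim about their averaged model, Option II.

## 5. CONCLUSIONS

We have determined, up to constant factors, how much of the guarantee for asymmetric querying survives the end of the budget. For small π, a comparator of norm at most 6 and any small positive bound on the hinge loss, the worst-case long-run F-score of the last model is Θ(π). The online F-score on the same distributions approaches 1 as the hinge loss vanishes. Keeping the model from a uniformly random round, which needs one extra weight vector and no extra labels, restores the asymptotic guarantee.

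## APPENDIX

### A. PROOF OF THEOREM 1

**PROOF.** Let $I_t$ indicate an update in round t. By (2) and the law of large numbers,

$$\limsup_T\frac1T\sum_{t\le T}\frac{I_t}{q(p_t)}\le AL(u).$$

The variables $I_t/q(p_t)-e(w_{t-1})$ are martingale differences. Since $\|w_{t-1}\|\le\sqrt t$, their variances are at most $1+\sqrt t/c$. These bounds are summable after division by t², so the martingale strong law gives the assertion about $e(w_{t-1})$. Applying it again to $\mathbb I(y_tp_t\le0)-e(w_{t-1})$ gives the assertion about mistakes. □

### B. PROOF OF LEMMA 1

**PROOF.** We first let s be continuously uniform on each interval, and discretize at the end. Assume λ ≤ π/30 and $0<D\le\bar D$. Put n = ⌊D⌋ and write μ for $\mu_D$. Let up(a) and down(a) be the rates of the trap. Since ηD ≤ 1, the law μ is supported on [−n − 1, n + 2]. It satisfies μ(a)up(a) = μ(a + 1)down(a + 1).

*Positive states.* For 1 ≤ j ≤ n,

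$$\mathrm{up}(j)\ge16\lambda q_+(n+2-j),\qquad\mathrm{down}(j+1)\le2\lambda q_+(j+1).$$

Multiply the balance equations over j = a, …, n, where a ≥ 1. The arguments 2, …, n + 2 − a are termwise at most a + 1, …, n + 1, and q₊ is decreasing. Also up(0) ≥ π and down(1) ≤ 2λ. Hence

$$\mu(a)\le8^{a-n-1}\quad(1\le a\le n+1),\qquad\mu(0)\le8^{-n}\cdot2\lambda/\pi. \tag{12}$$

*Negative states.* For 0 ≤ x ≤ n, put r(x) = down(−x)/up(−x − 1), so that μ(−x − 1) = r(x)μ(−x). Split down(−x) = I₁(x) + I₂(x) according to the two groups of sinkers. Then

$$I_1(x)=\frac\lambda D\int_0^{D-x}q_+(y)\,dy$$

is decreasing. For x ≤ n − 1, all sinkers of the second group have nonpositive score. On this range I₂ is nondecreasing and

$$I_2(x)\ge\lambda q_+(D-x)\ge I_1(0)-I_1(x).$$

For x ≤ x′ ≤ n − 1 we therefore have

$$\mathrm{down}(-x')\ge\max\{I_1(0),I_2(x)\}\ge\tfrac12\,\mathrm{down}(-x). \tag{13}$$

As up(−x − 1) decreases in x, this gives r(x′) ≥ r(x)/2.

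Fix 0 ≤ x ≤ n. Either r(j) ≤ 4 for all j < x, or r(j) ≥ 2 for all x ≤ j ≤ n − 1. Thus

$$\mu(-x)\le4^x\mu(0)+2^{x-n}\mu(-n).$$

Summing, and using (12), we obtain

$$\mu(a\le0)\le3\lambda/\pi+2\mu(a\le-n), \tag{14}$$

$$\mu(|a|\le3D/4)\le C\,2^{-D/4}\quad\text{for }D\ge4. \tag{15}$$

*Small D.* We have

$$\sum_{x=0}^n\mathrm{down}(-x)\le2\lambda\sum_{j=0}^nq_+(j)\le C\lambda\ln(n+2),$$

and up(−x − 1) ≥ π/(C(n + 1)) for x ≤ n. So there is C₀, depending only on c₊ and c₋, such that ln(D + 2) ≤ π/(C₀λ) implies $\sum_{x\le n}r(x)\le(n+1)/2$. The arithmetic–geometric mean inequality then gives μ(−n) ≤ μ(0) and μ(−n − 1) ≤ μ(0). By (12) and (14),

$$\mu(a\le0)\le11\lambda/\pi\quad\text{if }\ln(D+2)\le\pi/(C_0\lambda). \tag{16}$$

*Large D.* Take $D=n=\bar D$. The constants in this paragraph do not depend on β. For small λ,

$$I_1(0)=\frac{\lambda c_+}{n}\ln\Big(1+\frac n{c_+}\Big)\ge\frac{\beta\pi}{Cn}.$$

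Also up(−x − 1) ≤ Cπ/(x + 1). By (13) and n! ≥ (n/e)ⁿ,

$$\mu(-n)\ge(\beta/C)^n\mu(0).$$

On the positive side, down(j + 1) ≥ λ/(Cn) for 0 ≤ j ≤ n + 1, and up(j) ≤ Cλ/(n + 2 − j) for 1 ≤ j ≤ n + 1. Moreover up(0) ≤ 17π ≤ 17nλ. Consequently

$$\mu(a\ge1)\le(n+2)\,Cn^2\,\frac{(Cn)^{n+1}}{(n+1)!}\,\mu(0)\le C^n\mu(0).$$

A sufficiently large constant β thus ensures $\mu_{\bar D}(a\le0)\ge1/2$.

*Choice of D\*.* The rates are continuous in D > 0. They define chains on a common finite set, each with a unique stationary law, so $\mu_D$ is continuous too. By (16) and the previous paragraph, there is a first D at which $\mu_D(a\le0)=14\lambda/\pi$. Choose a slightly smaller rational $D_*$ at which this probability exceeds 13λ/π.

By (16), $D_*>e^{\pi/(C_0\lambda)}-2$, which exceeds 1/λ for small λ. By (14), the probability in (b) exceeds 5λ/π. By (15), the probability in (c) is below λ/2 for small λ. All three assertions therefore hold with room to spare.

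*Discretization.* For fixed a and D, the firing probability of a lifter or sinker has total variation at most 2 as a function of s, whatever its value at a tie. Passing to J-point grids changes all rates by O(1/J), uniformly in D and in the tie-breaking. The stationary law is uniformly continuous in the rates near the compact family indexed by $1\le D\le\bar D$. A sufficiently large J preserves (a)–(c). □

### C. PROOF OF LEMMA 2

**PROOF.** Here C′ denotes constants that may depend on Table 1 but not on ε ≤ 1.

Only the drain decreases H, and it fires only when H ≥ 0. Thus H ≥ −ε². Only the reset decreases h, so h ≥ −2. We also have b ≤ 1 and −2 ≤ b′ ≤ 1.

*Upper bound on D.* Let M be the maximum of 1 and all values of D so far. The firing conditions give

$$a\ge-M-1,\qquad9g_k\le\tfrac65\gamma_kM+13.$$

When D ≥ 0, it can increase in three ways:

- The bulk fires, which requires $(1+2/D_*)D\le M+1$.
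- A downward pump example fires, which requires $\frac95\gamma_kD\le\frac65\gamma_kM+17$.
- The second base example fires, which requires D ≤ 1.

After any increase, therefore, D ≤ θM + C′ for a fixed θ < 1. By induction M is bounded independently of ε.

*Lower bound on D.* Let M′ be the maximum of 1 and all values of −D so far. The firing conditions and the bound on M give $|a|,|b|,|g_k|\le C'M'$. Consider

$$\Phi=D-\varepsilon^2a+\tfrac32\varepsilon^2\sum_k\gamma_kg_k,$$

so that |Φ − D| ≤ C′ε²M′. By Table 1, only the positive example and the lifters decrease Φ, each by at most 3ε².

Let s₀ > 0 be the smallest sinker slope. During a stretch of time in which D < −1/s₀, sinkers fire only from a ≥ 2, while the positive example and the lifters fire only from a ≤ 0. The latter two kinds therefore fire at most M + 2 times in the stretch. It follows that M′ ≤ 1/s₀ + C′ε²M′, and hence M′ ≤ 2/s₀ for small ε.

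This bounds D, a, b and all $g_k$. A pump can then fire only when h ≤ C′, which bounds h. Finally, H increases only when H ≤ h or H ≤ 3/2, which bounds H. □
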